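\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{\bf Optimal estimation of the mean past lifetime from ranked sets in which no unit is measured}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean past lifetime (MPL) describes the average delay between an infection and its diagnosis. Its ranked set sampling estimator needs exact infection times, which are seldom available. This article studies estimation when none is available: $n$ patients with known diagnosis dates are divided into sets of size $k\ge2$, and only the order of infection within each set is recorded. We assume independent right truncation on a bounded interval, bounds on the densities, and a distribution function of known H\"older smoothness $\beta\ge2$. Under perfect ranking, the minimax mean absolute error for the MPL at an interior point is shown to be of exact order
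\[
n^{-1/2}+(nk^{2/3})^{-\beta/(2\beta+1)},
\]
uniformly in $k$. The normal limit that is optimal when all $n$ infection times are measured can be attained from the rankings, uniformly over the model, if and only if $k/n^{3/(4\beta)}\to\infty$. For $4\le k\le n/(\log n)^2$, the minimax order is unchanged if each set is ranked correctly only with an unknown probability bounded away from zero, and at random otherwise.
\end{abstract}

\section{Introduction}\label{Sec1}

For a nonnegative random variable with cumulative distribution function $F$, the mean past lifetime (MPL) at a time $t$ with $F(t)>0$ is
\begin{equation}\label{K}
K(t)=\frac{\int_0^tF(x)\,dx}{F(t)}.
\end{equation}
It is the expected time since an event that is known to have happened by time $t$. \cite{Asadi} studied its properties and its empirical estimator, and \cite{Parvardeh} found the limiting process of that estimator.

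Ranked set sampling (RSS), due to \cite{McIntyre}, uses cheap rankings within sets of $k$ units to decide which units to measure. Its theory covers the mean \citep{Takahasi} and the distribution function \citep{Stokes,Huang,Dumbgen}. \cite{Source} introduced an RSS estimator of $K(t)$ and proved that, under consistent ranking, its asymptotic variance never exceeds that under simple random sampling. Their motivation was the delay between HIV infection and diagnosis, where an expert can order patients by infection time although the times themselves are hard to obtain. Their estimator still needs one exact infection time from every set, and for lack of such data their example was simulated. This raises the question of how much can be learned from the rankings alone, and how large the sets must be.

We use the model that underlies this application. A patient has an infection time $X$ and a diagnosis time $T$, where $T$ has an unknown density $g$ on $[0,1]$ and
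\begin{equation}\label{model}
\Prob(X\le x\mid T)=F(x)/F(T),\qquad 0\le x\le T .
\end{equation}
This is independent right truncation, and it gives $K(t)=\E(T-X\mid T=t)$. A total of $n=mk$ independent patients are divided, without regard to their data, into $m$ sets of size $k$. \emph{We observe the diagnosis times and the order of the infection times within each set, and nothing else.} For $k=1$ these data say nothing about $F$. For $k=2$ they already identify the MPL, because
\[
\Prob(X_2<X_1\mid T_1=s,T_2=t)=\frac{F(s)}{2F(t)},\qquad 0<s\le t,
\]
and twice the integral of this probability over $s$ is $K(t)$.

We determine how the attainable accuracy depends on the set size. Let $F$ be H\"older of order $\beta\ge2$, with the density bounds given in Section~\ref{Sec2}. Under perfect ranking, Theorems~\ref{upper} and~\ref{lower} show that the minimax mean absolute error at a fixed $t\in(0,1)$ is of order
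\begin{equation}\label{rate}
R_{n,k}=n^{-1/2}+(nk^{2/3})^{-\beta/(2\beta+1)}
\end{equation}
for all $2\le k\le n$, without logarithmic factors. Sets of size $n^{3/(4\beta)}$, which is at most $n^{3/8}$, are therefore necessary and sufficient for the parametric rate. Theorem~\ref{imperfect} gives the same order under the fraction of random ranking model, for $4\le k\le n/(\log n)^2$. Theorem~\ref{efficient} shows that perfect rankings match the measurement of all infection times, including the variance constant, exactly when $k/n^{3/(4\beta)}\to\infty$.

With observed infection times, model (\ref{model}) leads to the estimator of \cite{Lynden}, studied by \cite{Woodroofe}, \cite{Keiding} and \cite{Stute}. \cite{Lagakos} developed its reverse-time analysis for AIDS data. The exchangeability behind the pairwise identity above also underlies the independence test of \cite{Tsai}. Unknown HIV infection times have been handled through external data \citep{Bacchetti} and through biomarker models \citep{Pantazis}. One step of our construction adapts an idea of \cite{Reiss}, who estimate integrals of a support boundary without bias by correcting an empirical envelope. In their problem both coordinates of each point are observed. Here one coordinate is seen only through a random scale that changes from set to set, and this produces the exponent $2/3$. We know of no earlier work that determines the dependence on the set size.

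Section~\ref{Sec2} constructs the estimator and bounds its risk. Section~\ref{Sec3} compares it with all other estimators, treats ranking errors, and compares ranking with measurement. Section~\ref{Sec4} returns to the HIV problem, and Section~\ref{Sec5} concludes.

\section{The proposed estimator}\label{Sec2}

Fix $t\in(0,1)$, $\beta\ge2$ and $L\ge2$, and let $\ell=\lceil\beta\rceil-1$. Let $\mathcal C$ be the class of pairs $(F,g)$ on $[0,1]$ such that $F(0)=0$, $F(1)=1$, the first $\ell$ derivatives of $F$ are bounded by $L$, and
\[
|F^{(\ell)}(x)-F^{(\ell)}(y)|\le L|x-y|^{\beta-\ell},\qquad f=F'\ge1/L,\qquad s/L\le g(s)\le L .
\]
Then $f$ is Lipschitz, and the joint density $f(x)g(s)/F(s)$ of $(X,T)$ is at least $L^{-3}$ on $0<x<s<1$. The letters $c,C$ denote positive constants that depend only on $(t,\beta,L)$ unless stated otherwise, and $n$ is assumed to exceed such a constant. Estimators may use $(t,\beta,L)$. Ranking is perfect except in Theorem~\ref{imperfect}. Write $\av{\phi}_J=|J|^{-1}\int_J\phi$ and
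\[
w=(nk^{2/3})^{-1/(2\beta+1)},\qquad h=w^\beta,\qquad r=n^{-1/2}k^{-1/30}.
\]

For $s\le u$ put
\[
A(u)=\int_u^1\frac{g}{F},\qquad H^u(s)=\Prob(X\le s,\,T>u)=A(u)F(s),\qquad H_n^u(s)=\frac1n\sum_{l=1}^n\I(X_l\le s,\,T_l>u).
\]
By (\ref{K}), $K(t)=t\av{H^t}_{[0,t]}/H^t(t)$. If infection times were measured, one could substitute $H^t_n$ for $H^t$. We recover first the averages of $H_n^u$, and then the single value $H_n^t(t)$, from the rankings.

\subsection{Averages}

Fix $u\in(0,t]$. Within a set, let $N^u(x)$ be the number of patients $l$ with $T_l>u$ and $X_l\le x$. For a patient $i$ with $T_i\le u$, let $M_i$ be the largest infection time among the patients of that set who were diagnosed before $T_i$, with $M_i=0$ if there are none. Define
\[
y_i(\phi)=\phi(M_i)\I(X_i<M_i)+2\phi(X_i)\I(X_i>M_i),\qquad Y_i=\frac{y_i(N^u)}{k-1}\in[0,2].
\]
The value of $Y_i$ can be read from the ranking and the diagnosis times. Divide an interval $J\subset[0,u]$ into equal bins with length in $[r,2r]$. For a bin $I$, let $\bar Y_I$ be the mean of $Y_i$ over the patients of all sets with $T_i\in I$, or $0$ if there are none. Let $\hat H^u_J$ be the average of $\bar Y_I$ over the bins.

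\begin{lemma}\label{averages}
Let $\tau>0$. Suppose that $J\subset[0,u]$ has right endpoint at least $\tau$ and length at least $\tau k^{-1/3}$. Then $\E|\hat H_J^u-\av{H_n^u}_J|\le Cr$, where the constants may also depend on $\tau$.
\end{lemma}

\begin{proof}
We omit the superscript $u$. For a bounded function $\omega$ that vanishes outside $[0,u]$, put $S(\omega)=n^{-1}\sum_i\omega(T_i)\{Y_i-H(T_i)\}$. We first prove that
\begin{equation}\label{L2}
\E\Big\{S(\omega)-\int\omega(H_n-H)g\Big\}^2\le\frac Cn\int\omega^2(s)\min(s,k^{-1/2})g(s)\,ds .
\end{equation}
In each set let $\lambda=\sum_{T_l>u}1/F(T_l)\le Ck$, and put
\begin{gather*}
\xi_i=y_i(F)-F(T_i),\qquad \zeta_i=y_i(N-\lambda F)-(N-\lambda F)(T_i),\\
\eta_l(s)=\I(X_l\le s,T_l>u)-H(s),\qquad \Xi_{il}=\omega(T_i)\eta_l(T_i)-\int\omega\eta_lg .
\end{gather*}
The expression in braces in (\ref{L2}) is $\{n(k-1)\}^{-1}$ times the sum, over the sets, of
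\begin{equation}\label{perset}
\lambda\sum_i\omega(T_i)\xi_i+\sum_i\omega(T_i)\zeta_i+\sum_{i\ne l}\Xi_{il}.
\end{equation}

Condition on all diagnosis times and on the infection times of the patients diagnosed before $T_i$. Write $a=F(T_i)$ and $\mu=F(M_i)\le a$. Since $F(X_i)$ is uniform on $(0,a)$, the variable $\xi_i$ has mean $\mu^2/a+(a^2-\mu^2)/a-a=0$ and second moment at most $2(a-\mu)$. Thus the $\xi_i$ are martingale differences in the order of diagnosis. Given $X_i$ as well, $\zeta_i$ is a centred sum over the patients with $T_l>u$. Its variance is at most $\lambda(a-\mu)$ if $X_i<M_i$. Otherwise its variance is at most $\lambda a$, and this case has probability $1-\mu/a$. So $\zeta_i$ has second moment at most $2\lambda(a-\mu)$. The lower bound on the joint density gives
\[
\E(a-\mu\mid T_i=s)\le L\int_0^s\exp\{-(k-1)y^2/(2L^3)\}\,dy\le C\min(s,k^{-1/2}).
\]
Use orthogonality for the first sum in (\ref{perset}) and the Cauchy--Schwarz inequality for the second. Both have second moment at most $Ck^3$ times the integral on the right of (\ref{L2}). Finally, $\Xi_{il}$ has mean zero given either patient, so it is orthogonal to all other terms of the third sum except $\Xi_{li}$. That sum has second moment at most $Ck^2\int\omega^2(s)sg(s)\,ds$. The sets are independent and (\ref{perset}) is centred, so (\ref{L2}) follows.

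For a bin $I$, let $s_I$ be its right endpoint, $G_I=\Prob(T\in I)\ge crs_I$, and $\nu_I$ its number of patients. Let $\bar H_I$ be the mean of $H(T_i)$ over these patients, or $H(s_I)$ if $\nu_I=0$. With $D_I=\bar Y_I-\bar H_I$ and $S_I=S(\I_I/G_I)$, we have
\[
S_I=\frac{\nu_I}{nG_I}D_I,\qquad D_I-S_I=\Big(1-\frac{\nu_I}{nG_I}\Big)D_I .
\]
If $\nu_I\ge nG_I/2$, then $|D_I|\le2|S_I|$. The opposite event has probability at most $e^{-nG_I/8}$, and given the diagnosis times $|D_I|$ has mean at most $Cs_I$. By (\ref{L2}) and $\min(s,k^{-1/2})\le s^{1/5}k^{-2/5}$,
\[
\E|D_I-S_I|\le\frac{C}{\sqrt{nG_I}}\Big(\frac1{\sqrt n}+\frac{s_I^{1/10}k^{-1/5}}{\sqrt{nG_I}}\Big)+\frac{Cs_I}{(nG_I)^{3/2}}\le Crs_I^{-9/10},
\]
where we used $k\le n$. The average of this bound over the bins is at most $Cr$. The average of $\bar H_I$ is within $Cr$ of $\av H_J$. The average of $S_I$ is $S(\omega)$, where $\omega$ is the average of $\I_I/G_I$, and for this $\omega$ the right side of (\ref{L2}) is at most $Ck^{-2/5}/(n|J|)\le Cr^2$. Lastly, increments of $H_n-H$ within a bin have variance at most $Cr/n\le Cr^2$. Hence $\int\omega(H_n-H)g$ is within $Cr$ of $\av{H_n-H}_J$ in $L^2$, which completes the proof.
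\end{proof}

We shall combine this with an elementary fact. If $J\subset[0,u]$ has right endpoint $s\ge\tau$ and $|J|\le k^{-1/3}$, then
\begin{equation}\label{short}
\E\Big|\av{H^u_n}_J-\frac{\av F_J}{F(s)}H_n^u(s)\Big|\le C\sqrt{|J|/n}\le Cr .
\end{equation}
Indeed, the difference is a mean of $n$ independent centred terms. Each is bounded by $1$, and by $C|J|$ outside an event of probability at most $C|J|$.

\subsection{The value at $t$}

Let
\[
\rho(s)=\frac{F(s)}{F(t)},\qquad \delta=\frac{t(1-t)}{2L^2}k^{-1/3},\qquad J_0=[t-\delta,t],\qquad b=\frac{t(1-t)}{2L^3}.
\]
Then $H^t(t)\ge2b$, and $1-k^{-1/3}/2\le\rho\le1$ on $J_0$. By Lemma~\ref{averages} and (\ref{short}), it remains to estimate $\rho$ on $J_0$. We do this by estimating a high power of $\rho$, after removing most of the variation between sets.

Write $N=N^t$ and $N_0=N(t)$. The count $N_0$ is not observed. However, the points $(T_j,N(X_j))$ with $T_j>t$ are observed, and they lie on or below the graph of $N$. Put
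\[
m_1(a)=\max_{t<T_j\le t+\delta/3}\{N(X_j)-a(T_j-t)\},\qquad
m_2(a)=\max_{t+2\delta/3<T_j\le t+\delta}\{N(X_j)-a(T_j-t)\},
\]
with maxima taken within the set. The function $m_1-m_2$ increases with slope at least $\delta/3$, so it has a unique zero $\hat a$. Let $B$ be an integer in $[bk,k]$ nearest to $m_1(\hat a)$, and let $B=k$ if either maximum is over no patients. Take $d=\lceil c_0k^{2/3}\rceil$. These definitions apply for $k\ge k_0$, where $c_0$ and $k_0$ are chosen in the next lemma. For $k<k_0$ take $B=k$ and $d=1$. With $(x)_d=x(x-1)\cdots(x-d+1)$, put
\[
\Theta=(N_0)_d/(B)_d,\qquad \Theta_+=\max(\Theta,1).
\]
These variables involve only the patients diagnosed after $t$.

\begin{lemma}\label{anchor}
The constants $c_0,k_0$ can be chosen so that the following holds. Given that one specified patient of a set has $T\le t$, we have $\E\Theta\ge c$. Given that one or two specified patients have $T\le t$, we have $\E\Theta_+^2\le C$.
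\end{lemma}

\begin{proof}
For $k<k_0$ we have $\Theta=N_0/k$, and both claims are clear. Let $k\ge k_0\ge8$. The remaining $k'\in\{k-1,k-2\}$ patients are independent copies of $(X,T)$. The function $\Lambda(x)=\Prob(X\le x,T>t)$ has the Lipschitz derivative $f(x)A(\max(x,t))$. Put $a=k'\Lambda'(t)$ and $D(x)=N(x)-N_0-a(x-t)$.

Let $1\le y\le tk^{2/3}$ and $\eta=yk^{-2/3}$. On $[t-\eta,t+\delta]$ we have $|\E D(x)|\le Ck(\delta^2+\eta)\le Cyk^{1/3}$. The number of jumps of $N$ in this interval is binomial with mean at most $Cyk^{2/3}$. Apply Bernstein's inequality to this number, and then the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on it. We obtain $\sup|D|\le Cyk^{1/3}$ on the interval, except with probability $Ce^{-cy}$.

Except with probability $2\exp\{-k'\eta\delta/(3L^3)\}\le2e^{-cy}$, each of the two maxima includes a patient with $X_j>T_j-\eta$. For such a patient $N(X_j)\ge N(T_j-\eta)$, while $N(X_j)\le N(T_j)$ for all patients. Hence $m_1(a)$ and $m_2(a)$ are both within $Cyk^{1/3}$ of $N_0$. It follows that $|\hat a-a|\le Cyk^{1/3}/\delta$. Since $m_1$ is $\delta$-Lipschitz, $|m_1(\hat a)-N_0|\le Cyk^{1/3}$. Also $\Prob(N_0<bk)\le e^{-ck}$. Therefore
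\begin{equation}\label{tail}
\Prob\{|B-N_0|>Cyk^{1/3}\}\le Ce^{-cy}.
\end{equation}
This extends to all $y\ge1$ because $|B-N_0|\le k$, and its constants do not depend on $c_0$ or $k_0$.

If $d\le bk/2$, then $\log\Theta_+\le2d|B-N_0|/(bk)$, and the same bound holds for $|\log\Theta|$ when $N_0\ge bk$. Choose $c_0$ small and then $k_0$ large. Both claims now follow from (\ref{tail}).
\end{proof}

For a patient with $T_i\in J_0$, define the observable variable
\[
Z_i=(d+1)\frac{(N(X_i))_d}{(B)_d},\qquad\text{and write}\qquad \tilde Z_i=\frac{Z_i}{\rho(T_i)^d}.
\]
The next lemma shows that the regression of $Z_i$ on $T_i$ is exactly proportional to $F^d$. Errors in $B$ affect only the constant of proportionality.

\begin{lemma}\label{moments}
There is a number $\theta_0\in[c,C]$ such that, for distinct patients of one set with $T_i,T_j\in J_0$,
\[
\E(\tilde Z_i\mid T_i)=\theta_0,\qquad \E(\tilde Z_i^2\mid T_i)\le Cd,\qquad \E(\tilde Z_i\tilde Z_j\mid T_i,T_j)\le C .
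\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by the diagnosis times, the infection times of the patients with $T\le t$, the mutual ranking of the patients with $T>t$, and $N_0$. Then $B$ is $\mathcal G$-measurable. By (\ref{model}), the values $\rho(X_l)$ of the patients with $X_l\le t<T_l$ are independent and uniform on $(0,1)$, whatever their diagnosis times. Their order statistics are independent of their ranks. So, given $\mathcal G$, the count $N(X_i)$ is $\mathrm{Bin}(N_0,v_i)$ with $v_i=\rho(X_i)$, and
\[
\E(Z_i\mid\mathcal G)=(d+1)\Theta v_i^d .
\]
Given $T_i$, the variable $v_i$ is uniform on $(0,\rho(T_i))$ and independent of $\Theta$. The first claim follows, with $\theta_0=\E(\Theta\mid T_i\le t)$.

Let $N'=\max(N_0,B)\ge bk$, and let $W$ count the successes in $N'$ trials with success probability $v$. The ratio $(W)_d/(N')_d$ is the chance that a random subset of $d$ trials contains only successes. Its second moment is therefore $v^{2d}\E v^{-O}$, where $O$ is the hypergeometric overlap of two independent such subsets. For convex functions, the hypergeometric expectation is at most the corresponding binomial one \citep[Theorem~4]{Hoeffding}. Hence
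\[
\E\{(W)_d/(N')_d\}^2\le v^d\{v+(1-v)d/N'\}^d .
\]
For $v\le\rho(T_i)$, the last factor is at most $\rho(T_i)^d\exp\{d^2k^{-1/3}/(bk)\}\le C\rho(T_i)^d$. Since $N'\ge N_0$, we get
\[
\E(Z_i^2\mid\mathcal G)\le Cd^2\Theta_+^2v_i^d\rho(T_i)^d .
\]
Integration over $v_i$ and Lemma~\ref{anchor} give the second claim. For the third, apply the Cauchy--Schwarz inequality given $\mathcal G$. Then use the independence of $v_i$, $v_j$ and $\Theta_+$ given $(T_i,T_j)$, together with $\E(v_i^{d/2}\mid T_i)=\rho(T_i)^{d/2}/(1+d/2)$.
\end{proof}

Assume for now that $k\le n^{1/\beta}$. Since $\beta\ge2$, this implies $w=o(\delta)$ and $kh\le1$. Divide $J_0$ into equal bins with length in $[w,2w]$. On each bin $I$, let $\hat P$ be a polynomial of degree at most $\ell$ that minimizes the convex function
\begin{equation}\label{Q}
Q(P)=\sum_{T_i\in I}\{Z_ie^{-P(T_i)}+P(T_i)\},
\end{equation}
where the sum runs over all sets. Put $\hat P=0$ if there is no minimizer. This is a local quasi-likelihood fit of the kind studied by \cite{Fan}. Let $\hat\rho(s)$ be $\exp[\{\hat P(s)-\hat P(t)\}/d]$, truncated to $[1-k^{-1/3}/2,\,1]$.

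\begin{lemma}\label{shape}
If $k\le n^{1/\beta}$, then $\E|\hat\rho(s)-\rho(s)|\le Ch$ for all $s\in J_0$.
\end{lemma}

\begin{proof}
Put $\varepsilon=dh$. Then $\varepsilon\le Ch^{1/3}\to0$, and $d/(nw)+k/n\le C\varepsilon^2$. Rescale a bin $I$ to $[0,1]$, write $z_i$ for the rescaled $T_i$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. A Taylor polynomial $P^*$ of degree $\ell$ approximates $\log\theta_0+d\log\rho$ on the bin to within $C\varepsilon$.

Let $\mu_0$ be the law of $z_i$ given $T_i\in I$; its density is at least $c$. Let $\mu_1$ and $\mu_2$ put masses $Z_ie^{-P^*(z_i)}/(nG_I)$ and $1/(nG_I)$, respectively, at the points $z_i$. Put $\Delta_j(z)=(\mu_j-\mu_0)[0,z]$. Lemma~\ref{moments} and the independence of the sets give
\begin{equation}\label{Delta}
\E\Delta_j(z)^2\le C\{\varepsilon^2+d/(nw)+k/n\}\le C\varepsilon^2,\qquad j=1,2 .
\end{equation}
So $\Gamma=\sum_{j=1}^2\{|\Delta_j(1)|+\int_0^1|\Delta_j|\}$ satisfies $\E\Gamma^2\le C\varepsilon^2$. Integration by parts gives
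\begin{equation}\label{parts}
\Big|\int\phi\,d(\mu_j-\mu_0)\Big|\le\Gamma(\|\phi\|+\|\phi'\|).
\end{equation}
All norms on polynomials of degree at most $\ell$ are equivalent. For such a polynomial $R$ with $\|R\|\le1$, it follows that
\begin{align*}
\frac{Q(P^*+R)-Q(P^*)}{nG_I}&=\int(e^{-R}-1)\,d\mu_1+\int R\,d\mu_2\\
&\ge\int(e^{-R}-1+R)\,d\mu_0-C\Gamma\|R\|\ \ge\ c\|R\|^2-C\Gamma\|R\| .
\end{align*}
By convexity, if $\Gamma$ is below a small constant, then a minimizer exists and every minimizer satisfies $\|\hat P-P^*\|\le C\Gamma$. The exceptional event has probability at most $C\varepsilon^2$. Apply this to the bins that contain $s$ and $t$, and use the truncation on the exceptional events. We obtain
\[
\E|\hat\rho(s)-\rho(s)|\le C\varepsilon/d+Ck^{-1/3}\varepsilon^2\le C(h+kh^2)\le Ch. \qedhere
\]
\end{proof}

The proposed estimator is
\begin{equation}\label{est}
\hat K(t)=\frac{t\,\hat H^t_{[0,t]}}{\hat H_0},\qquad \hat H_0=\max\Big\{b,\ \frac{\hat H^t_{J_0}}{\av{\hat\rho}_{J_0}}\Big\}.
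\end{equation}
If $k>n^{1/\beta}$, we first cut each set, without regard to the data, into subsets of size $\lceil n^{7/(8\beta)}\rceil$ and discard the remainder. We then apply (\ref{est}) to the subsets. This keeps $n(1-o(1))$ patients. The new design satisfies the condition of Lemma~\ref{shape}, and its values of $h$ and $r$ are $o(n^{-1/2})$.

\begin{theorem}\label{upper}
Under perfect ranking, for all sufficiently large $n=mk$ and all $2\le k\le n$,
\[
\sup_{(F,g)\in\mathcal C}\E|\hat K(t)-K(t)|\le CR_{n,k}.
\]
\end{theorem}

\begin{proof}
We may assume $k\le n^{1/\beta}$. Lemmas~\ref{averages} and~\ref{shape}, inequality (\ref{short}), and the bounds $\hat\rho\ge1/2$ and $\Prob\{H_n^t(t)<b\}\le e^{-cn}$ give
\begin{equation}\label{point}
\E|\hat H_0-H_n^t(t)|\le C(r+h).
\end{equation}
Moreover,
\[
b|\hat K(t)-K(t)|\le t|\hat H^t_{[0,t]}-\av{H^t}_{[0,t]}|+K(t)|\hat H_0-H^t(t)|.
\]
Now use Lemma~\ref{averages}, (\ref{point}) and $\E|H_n^t(s)-H^t(s)|\le n^{-1/2}$.
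\end{proof}

\section{Comparisons}\label{Sec3}

We compare (\ref{est}) with the best possible use of the same data, and then compare these data with exact measurements. Two ranking models are considered.
\begin{itemize}
\item \textit{Perfect ranking}: every set is ordered correctly.
\item \textit{Fraction of random ranking}: independently of the patients and of the other sets, a set is ordered correctly with probability $p$, and by a uniform random permutation otherwise. We are not told which case occurred. This model is used by \cite{Frey}, and its marginal form by \cite{Source}.
\end{itemize}

\subsection{Finite sample size comparisons}

Let $\varphi$ be a smooth function supported in $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. For $0<v\le v_0=t(1-t)/4$ and $0\le\theta\le1$, take $g\equiv1$ and
\[
F_\theta(x)=x+c_1\theta v^\beta\varphi\{(x-t)/v\}.
\]
For a small constant $c_1$, all these pairs belong to $\mathcal C$. Substitution in (\ref{K}) shows that their MPL functions satisfy
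\begin{equation}\label{gap}
K_0(t)-K_\theta(t)\ge c\theta v^\beta .
\end{equation}
Let $\Prob_\theta$ be the law of the observed data under perfect ranking, and let $\mathrm{TV}$ denote total variation distance.

\begin{lemma}\label{TV}
For all $k\ge2$ and $0<v\le v_0$, we have $\mathrm{TV}(\Prob_0,\Prob_1)\le C(nk^{2/3}v^{2\beta+1})^{1/2}$.
\end{lemma}

\begin{proof}
Consider one set and condition on its diagnosis times. The variables $U_j=F_\theta(X_j)$ are independent and uniform on $(0,a_j)$, where $a_j=F_\theta(T_j)$. Let $\mathcal L(o)>0$ be the probability that they have the ordering $o$. Let $\mathcal L_{i,y}(o)$ be the same probability when $U_i$ is fixed at $y>0$. The latter is continuous in $y$ and in the other $a_j$, and $a_i\mathcal L=\int_0^{a_i}\mathcal L_{i,y}\,dy$. Thus $\mathcal L$ is continuously differentiable, with $\partial\mathcal L/\partial\log a_i=\mathcal L_{i,a_i}-\mathcal L$. The Fisher information matrix of the ordering for $(\log a_1,\dots,\log a_k)$ is therefore
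\[
\mathcal I_{ij}=\sum_o\frac{\mathcal L_{i,a_i}(o)\mathcal L_{j,a_j}(o)}{\mathcal L(o)}-1 .
\]

We first show that $\mathcal I_{ij}\le0$ for $i\ne j$. Given $o$, the vector $U$ is uniform on a set that is closed under coordinatewise maxima and minima. Its density $\pi$ thus satisfies $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$. Under such a density, increasing events are nonnegatively correlated \citep{FKG,Karlin}. For $E_i=\{U_i>a_i-\epsilon\}$ this gives $\Prob(E_i\mid o)\Prob(E_j\mid o)\le\Prob(E_i\cap E_j\mid o)$. Since $E_i$ and $E_j$ are unconditionally independent,
\[
\sum_o\frac{\Prob(o\mid E_i)\Prob(o\mid E_j)}{\mathcal L(o)}\le\frac{\Prob(E_i\cap E_j)}{\Prob(E_i)\Prob(E_j)}=1 .
\]
Letting $\epsilon\downarrow0$ proves the claim.

We next show that
\begin{equation}\label{diag}
\E(\mathcal I_{ii}\mid T_i)\le Ck^{2/3}\qquad\text{when }|T_i-t|\le v .
\end{equation}
Here $a=a_i\ge3t/4$. Put $\delta_1=tk^{-1/3}/4$ and $\eta=tk^{-2/3}/8$. For $y\in[a-\eta,a]$ let $\gamma=(a-y)/\delta_1\le k^{-1/3}/2$. Let $\Psi$ be the continuous increasing map that has slope $1-\gamma$ on $[a-\delta_1,a]$, has slope $1+\gamma$ on $[a,a+\delta_1]$, and is the identity elsewhere. It preserves orderings and sends $a$ to $y$. Hence $\mathcal L_{i,a}$ is the law of the ordering of $y$ and the variables $\Psi(U_j)$, $j\ne i$.

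Because $\Psi(x)\le x$, the law of $\Psi(U_j)$ has a density with respect to the law of $U_j$. The second moment of this density is $\chi_j=a_j^{-1}\int_0^{a_j}dx/\Psi'(x)$. Passing to the ordering cannot increase the second moment of a likelihood ratio, so
\[
\sum_o\mathcal L_{i,a}(o)^2/\mathcal L_{i,y}(o)\le\prod_{j\ne i}\chi_j .
\]
If $a_j\le a-\delta_1$, then $\chi_j=1$. If $a_j\ge a+\delta_1$, then $\chi_j=1+2\delta_1\gamma^2/\{a_j(1-\gamma^2)\}\le1+C/k$. In the remaining case, which has probability at most $C\delta_1$, we have $\chi_j\le1+C\eta$. Hence $\E(\chi_j\mid T_i)\le1+C/k$, and by independence the product has conditional mean at most $C$. Finally, $\mathcal L\ge a^{-1}\int_{a-\eta}^a\mathcal L_{i,y}\,dy$, so Jensen's inequality gives
\[
\mathcal I_{ii}\le\frac a{\eta^2}\int_{a-\eta}^a\sum_o\frac{\mathcal L_{i,a}(o)^2}{\mathcal L_{i,y}(o)}\,dy .
\]
The conditional mean of the right side is at most $C/\eta$, which proves (\ref{diag}).

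The derivatives $e_i=\partial_\theta\log F_\theta(T_i)$ satisfy $0\le e_i\le Cv^\beta\I(|T_i-t|\le v)$. The law of the diagnosis times does not depend on $\theta$. So the Fisher information of all the data is
\[
\mathcal I(\theta)=m\,\E\sum_{i,j}\mathcal I_{ij}e_ie_j\le m\,\E\sum_i\mathcal I_{ii}e_i^2\le Cnk^{2/3}v^{2\beta+1}.
\]
The lemma follows from $\mathrm{TV}(\Prob_0,\Prob_1)\le\frac12\int_0^1\mathcal I(\theta)^{1/2}d\theta$.
\end{proof}

\begin{theorem}\label{lower}
Under perfect ranking, for all sufficiently large $n=mk$ and all $2\le k\le n$, every estimator $\tilde K$ based on the diagnosis times and the rankings satisfies
\[
\sup_{(F,g)\in\mathcal C}\E|\tilde K-K(t)|\ge cR_{n,k}.
\]
This includes randomized estimators.
\end{theorem}

\begin{proof}
The larger of the risks at $F_0$ and $F_\theta$ is at least $\frac12|K_0(t)-K_\theta(t)|\{1-\mathrm{TV}(\Prob_0,\Prob_\theta)\}$. Take $\theta=1$ and $v=cw$ with $c$ small. Lemma~\ref{TV} and (\ref{gap}) give the lower bound $ch$. Next take $v=v_0$. The complete observation $(X,T)$ has a bounded score for $\theta$, so $\mathrm{TV}(\Prob_0,\Prob_\theta)\le C\theta\sqrt n$. The choice $\theta=cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.
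\end{proof}

The next theorem shows that any fixed positive proportion of correct rankings gives the same order of accuracy.

\begin{theorem}\label{imperfect}
Fix $p_0\in(0,1]$, and consider the fraction of random ranking model with unknown $p\in[p_0,1]$. For all sufficiently large $n=mk$ and all $4\le k\le n/(\log n)^2$,
\[
cR_{n,k}\le\inf_{\tilde K}\ \sup_{p\ge p_0}\ \sup_{(F,g)\in\mathcal C}\E|\tilde K-K(t)|\le CR_{n,k},
\]
where the constants may also depend on $p_0$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{lower}. For the upper bound, form $\lfloor k/4\rfloor$ disjoint pairs in each set, without regard to the data. Call a pair concordant if its earlier diagnosed member is ranked earlier. Given the state of the set, correct or random, the pairs are independent. The probability of concordance is $1/2$ in a random set. In a correct set it is
\[
1-\E\frac{F(T_1\wedge T_2)}{2F(T_1\vee T_2)}\ge\frac12+\frac{\E|T_1-T_2|}{2L}\ge\frac12+2c_2
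\]
for a constant $c_2>0$. Let $\mathcal E$ be the event that the proportion of concordant pairs exceeds $1/2+c_2$. In a random set it has a known probability $\alpha\le e^{-ck}$. In a correct set its probability is at least $1-e^{-ck}$. It is also at least $\alpha+c$, by these bounds for large $k$ and by strict monotonicity of binomial tails for bounded $k$.

Suppose first that $k\ge C_2\log n$, with $C_2$ large. Apply (\ref{est}) to the sets in which $\mathcal E$ occurs, and truncate the result to $[0,t]$; return $0$ if it is undefined. Except with probability $1/n$, these are exactly the correct sets. The number of correct sets is independent of the patients. Since $m\ge(\log n)^2$, it is at least $p_0m/2$ except with probability $1/n$. Theorem~\ref{upper} gives the result.

Suppose now that $k<C_2\log n$. Give each set the weight $V=\I(\mathcal E)-\alpha$, and use only its unpaired patients for estimation. They number at least $k/2\ge2$, and from now on $k$ and $n$ count only these patients. Given the state of the set, their data are independent of $V$. Thus every statistic $S$ of these data satisfies
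\begin{equation}\label{weight}
\E(VS)=\bar v\,\E_{\rm cor}S,\qquad \E(VS)^2\le\E_{\rm cor}S^2+e^{-ck}\E_{\rm ran}S^2,\qquad \bar v=\E V\ge c,
\end{equation}
where the subscripts indicate the state.

Compute $Z_i$ from the reported ranks, and weight the terms of (\ref{Q}) by $V$. Minimize subject to $\|P'\|\le1$ on the rescaled bin. The polynomial $P^*$ is feasible, since $\|(P^*)'\|\le Cdw=o(1)$. In the proof of Lemma~\ref{shape}, weight the masses of $\mu_1$ and $\mu_2$ by $V/\bar v$. We always have $0\le\tilde Z_i\le e^{Cd}$. So the random state adds at most $Cwk^2e^{Cd-ck}\le Cw$ to the second moment of a bin sum from one set, and (\ref{weight}) shows that (\ref{Delta}) still holds. For a feasible $P=P^*+R$ and any polynomial $R_1$ of degree at most $\ell$, (\ref{parts}) gives
\[
\int R_1^2e^{-R}\,d\mu_1\ge e^{-R(0)}(c-C\Gamma)\|R_1\|^2 .
\]
Hence $Q$ is convex on the feasible set when $\Gamma$ is small, although some weights are negative. The conclusion of Lemma~\ref{shape} follows as before.

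For $J=[0,t]$ and $J=J_0$, define $\hat H^t_J$ using bins with length in $[h,2h]$. Let $\bar Y_I$ now be the $V$-weighted mean, truncated to $[-1,2]$, or $0$ if the weights sum to zero. Put $H_I=\E\{H^t(T)\mid T\in I\}$ and
\[
S_I=\frac{1}{nG_I\bar v}\sum_{T_i\in I}V(Y_i-H_I),\qquad S_I'=\frac{1}{nG_I\bar v}\sum_{T_i\in I}V-1,
\]
where each patient carries the weight of his or her set. Both are centred by (\ref{weight}). The summands are bounded, so both have second moment at most $Ck/(nG_I)$. In the same way, the average of $S_I$ over the bins has second moment at most $Ck\log n/(n|J|)$. Before truncation $\bar Y_I=H_I+S_I/(1+S_I')$. Separating the case $|S_I|,|S_I'|\le1/2$ from its complement gives $|\bar Y_I-H_I-S_I|\le C\{S_I^2+(S_I')^2\}$. Consequently
\[
\E|\hat H^t_J-\av{H^t}_J|\le C\Big\{h+\frac{k\log n}{nh}+\Big(\frac{k\log n}{n\delta}\Big)^{1/2}\Big\}\le Ch,
\]
because $k=O(\log n)$ and $nh^2$ exceeds a positive power of $n$. Since $\av{H^t}_{J_0}=\av\rho_{J_0}H^t(t)$, formula (\ref{est}) with these ingredients has risk at most $Ch$.
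\end{proof}

\subsection{Asymptotic comparisons}

If all infection times were measured, the information bound for $K(t)$ would be
\begin{equation}\label{sigma}
\sigma^2(t)=\frac1{F(t)^2}\int_0^t\frac{K(x)^2}{A(x)}\,dF(x).
\end{equation}
This is the usual product-limit calculation \citep[see][]{Keiding}. The path $F(x)\exp\{-\epsilon\int_x^1\phi\,dF/F\}$ has score $\phi(X)-\int_X^T\phi\,dF/F$ and information $\int\phi^2A\,dF$. Along it, $K(t)$ has derivative $-F(t)^{-1}\int_0^t\phi K\,dF$. The supremum over $\phi$ of the Cram\'er--Rao bounds is (\ref{sigma}). On $\mathcal C$ we have $c\le\sigma(t)\le C$.

Call a sequence of estimators $\tilde K_n$ \emph{fully efficient} if
\begin{equation}\label{full}
\sup_{(F,g)\in\mathcal C}\ \sup_x\Big|\Prob\Big\{\frac{\sqrt n\,(\tilde K_n-K(t))}{\sigma(t)}\le x\Big\}-\Phi(x)\Big|\longrightarrow0,
\end{equation}
where $\Phi$ is the standard normal distribution function.

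\begin{theorem}\label{efficient}
Consider perfect ranking and any sequence of designs with $n=mk\to\infty$ and $k\ge2$. A fully efficient sequence of estimators based on the diagnosis times and the rankings exists if and only if $k/n^{3/(4\beta)}\to\infty$.
\end{theorem}

\begin{proof}
Suppose that $k\le Mn^{3/(4\beta)}$ along a subsequence and that (\ref{full}) holds. For a fixed $z>0$, take $v=(zn^{-1/2})^{1/\beta}$ in Lemma~\ref{TV}. The event $\{\tilde K_n\le K_0(t)\}$ has probability $1/2+o(1)$ under $\Prob_0$. By (\ref{gap}), it has probability at least $\Phi(cz)-o(1)$ under $\Prob_1$. The lemma therefore gives
\[
\Phi(cz)-\tfrac12\le CM^{1/3}z^{1+1/(2\beta)},
\]
which is false for small $z$.

Now suppose that $k/n^{3/(4\beta)}\to\infty$. After cutting large sets as in Section~\ref{Sec2}, we may assume $k\le n^{1/\beta}$ and $r+h=o(n^{-1/2})$. Fix an integer $q\ge1$. Put $t_j=jt/q$ and $J_j=[t_j-tk^{-1/3}/q,\,t_j]$ for $j\ge1$, and $t_0=0$. Define
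\[
\hat K_q=\frac{t}{q\hat H_0}\sum_{j=1}^q\hat H^{t_j}_{[t_{j-1},t_j]}\prod_{i=j}^{q-1}\frac{\hat H^{t_{i+1}}_{J_i}}{\hat H^{t_i}_{J_i}},
\]
with value $0$ if a denominator vanishes. For fixed $q$, all remainders below are uniform over $\mathcal C$.

By Lemma~\ref{averages} and (\ref{short}), the $i$th ratio equals $H_n^{t_{i+1}}(t_i)/H_n^{t_i}(t_i)+o_P(n^{-1/2})$, since the factor $\av F_{J_i}/F(t_i)$ cancels. Using Lemma~\ref{averages} again and (\ref{point}), we get $\hat K_q=\kappa_q+o_P(n^{-1/2})$, where $\kappa_0=0$ and
\[
\kappa_jH_n^{t_j}(t_j)=\int_{t_{j-1}}^{t_j}H_n^{t_j}(s)\,ds+\kappa_{j-1}H_n^{t_j}(t_{j-1}).
\]
Put $K(0)=0$, $\phi_s(x)=\{s-x-K(s)\}\I(x\le s)$ and $D_j=\phi_{t_j}-\phi_{t_{j-1}}$. The recursion can be rewritten as
\[
H_n^{t_j}(t_j)\{\kappa_j-K(t_j)\}=H_n^{t_j}(t_{j-1})\{\kappa_{j-1}-K(t_{j-1})\}+\frac1n\sum_{l=1}^n\I(T_l>t_j)D_j(X_l).
\]
The last term is centred, because $\int\phi_s\,dF=0$. Also $H_n^{t_j}(s)=A(t_j)F(s)+O_P(n^{-1/2})$ for $s\le t_j$. Induction on $j$ gives
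\[
\kappa_q-K(t)=\frac1n\sum_{l=1}^n\psi_q(X_l,T_l)+O_P(n^{-1}),\qquad
\psi_q(X,T)=\frac1{F(t)}\sum_{j=1}^q\frac{\I(T>t_j)D_j(X)}{A(t_j)} .
\]

The function $D_j$ has $F$-integral zero, is constant on $[0,t_{j-1}]$, and vanishes beyond $t_j$. Hence the terms of $\psi_q$ are orthogonal, and
\[
\int D_j^2\,dF=\int\phi_{t_j}^2\,dF-\int\phi_{t_{j-1}}^2\,dF .
\]
The derivative of $\int\phi_s^2\,dF$ in $s$ is $K(s)^2f(s)+2\{1-K'(s)\}\int\phi_s\,dF=K(s)^2f(s)$. Therefore
\[
\sigma_q^2=\E\psi_q^2=\frac1{F(t)^2}\sum_{j=1}^q\int_{t_{j-1}}^{t_j}\frac{K(x)^2}{A(t_j)}\,dF(x).
\]
For $t_{j-1}<x\le t_j$ we have $K(x)\le x$, $A(t_j)\ge c$ and $0\le A(x)-A(t_j)\le C/(qx)$. So $0\le\sigma_q^2-\sigma^2(t)\le C/q$, with $C$ independent of $q$. The functions $\psi_q$ are uniformly bounded over $\mathcal C$ for fixed $q$. By the Berry--Esseen theorem, the left side of (\ref{full}) for $\hat K_q$ has upper limit at most $C/q$. A diagonal argument gives a deterministic sequence $q_n\to\infty$ for which $\hat K_{q_n}$ is fully efficient.
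\end{proof}

\section{The delay between HIV infection and diagnosis}\label{Sec4}

In the setting of \cite{Source}, the dates of the positive tests are on record and an expert orders groups of patients by infection time. The dates supply the time scale that the ranks lack: a patient ranked before someone diagnosed at time $s$ must have been infected before $s$. Under (\ref{model}) and perfect ranking, this is enough to estimate the mean delay without dating any infection. Table~\ref{tab} shows the resulting orders over $\mathcal C$.

\begin{table}[h]
\centering
\caption{Minimax mean absolute error for $K(t)$ under perfect ranking. At and above the critical set size, the error is of order $n^{-1/2}$.}\label{tab}
\medskip
\begin{tabular}{ccc}
\hline
Smoothness $\beta$ & Error below the critical set size & Critical set size\\ \hline
$2$ & $n^{-2/5}k^{-4/15}$ & $n^{3/8}$\\
$3$ & $n^{-3/7}k^{-2/7}$ & $n^{1/4}$\\
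$6$ & $n^{-6/13}k^{-4/13}$ & $n^{1/8}$\\ \hline
\end{tabular}
\end{table}

No comparison between different sets is needed, so each set can be ranked by a different expert. Assumption (\ref{model}) is essential. It makes $K(t)$ the mean delay for patients diagnosed at $t$, and it is also the source of the identification. It can fail when testing is prompted by symptoms. The table gives orders of magnitude only, and we have not studied the numerical performance of the estimators.

\section{Conclusion}\label{Sec5}

We studied the MPL when diagnosis times and within-set rankings are the only data. Under independent right truncation and perfect ranking, the minimax error over $\mathcal C$ has the order (\ref{rate}) for every set size. Full efficiency relative to exact measurement is possible precisely when $k$ grows faster than $n^{3/(4\beta)}$. For $4\le k\le n/(\log n)^2$, the order is unchanged by an unknown fraction of randomly ranked sets, provided that this fraction stays away from one.

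The estimators use $\beta$ and $L$. Adaptation to these constants, smoothness below $2$, and ranking errors that affect individual patients within a set, such as confusion of neighbours, are not covered by our theorems.

\end{document}
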